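# An Exact $O(n^2)$ Algorithm for the 2-Commodity Integer Network Synthesis Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 2-commodity integer network synthesis problem we are given two symmetric $n\times n$ matrices $R$ and $S$ of non-negative integer flow requirements. We seek an undirected network with integer edge capacities and least total capacity in which any one requirement of $R$ and any one requirement of $S$ can be met simultaneously. Flows may be fractional. Kabadi, Chandrasekaran and Nair solved several special cases and gave a general algorithm with a stated additive error of 3. We present a combinatorial algorithm that finds an optimal network for every instance in $O(n^2)$ time. It applies two exact reductions and then solves the remaining instance, whose optimal value is given by a closed formula.

*Key words:* Network Synthesis, 2-Commodity Flow, Integer Rounding, Strongly Polynomial Algorithm

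## 1. Introduction

The network synthesis problem of Gomory and Hu [3] asks for an undirected network of least total capacity in which prescribed flow requirements $r_{ij}$ can be met one at a time. If $a_i$ denotes the largest requirement at node $i$, the optimal value is $\frac12\sum a_i$, and it is attained by superposing cycles [3,4].

The version with integer capacities was studied by Chou and Frank [1] and by Sridhar and Chandrasekaran [9]. It can be solved in $O(n^2)$ time, and its optimal value is $\lceil\frac12\sum a_i\rceil$ when no $a_i$ equals 1. Frank [2] extended the theory to the augmentation of a given network. Hirai and Nitta [6] extended it to tree-metric costs when all requirements are at least 2.

Kabadi, Chandrasekaran and Nair [8] introduced the following problem, called 2-INSP.

*Let $R=(r_{ij})$ and $S=(s_{ij})$ be symmetric, non-negative, integer matrices with zero diagonals, indexed by $N=\{1,\dots,n\}$. Call a network on $N$ feasible if, for all $i\ne j$ and $k\ne l$, it can carry $r_{ij}$ units between $i$ and $j$ together with $s_{kl}$ units between $k$ and $l$. Find a feasible network with integer capacities whose total capacity, denoted OPT, is minimum.*

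The two pairs may coincide, and flows need not be integral. Hassin and Levin [5] studied a different problem, in which two distinct pairs are drawn from a single matrix.

Let $a_i=\max_j r_{ij}$ and $b_i=\max_j s_{ij}$. Several special cases of 2-INSP are solved exactly in [8], among them the case in which all $a_i\ge2$ and the case in which all $a_i,b_i\ge1$. For general instances, that paper gives an algorithm with the stated guarantee $\mathrm{OPT}+3$. We know of no later improvement. Its analysis compares the output with the degree bound $\lceil\frac12\sum(a_i+b_i)\rceil$. This bound can be 3 below OPT even when all $a_i+b_i\ge 2$ (Remark 1), so an exact method needs other lower bounds.

In this paper we solve 2-INSP exactly, for all $R$ and $S$, in $O(n^2)$ time (Theorem 12). Let $P=\{i:a_i\ge2\}$ and $Q=\{i:b_i\ge2\}$. Let $\alpha$ count the nodes of $P$ with $b_i>0$, and let $\beta$ count the nodes of $Q$ with $a_i>0$. The solution has three parts.

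(i) A node with $a_i+b_i\le1$ can be removed at cost exactly $a_i+b_i$.

(ii) If $P\neq\emptyset$ and $\alpha\le1$, then $P$ can be merged into one node at cost exactly $\lceil\frac12\sum_{i\in P}a_i\rceil$. The same holds for $Q$, $\beta$ and $b$.

(iii) If neither reduction applies, then
$$\mathrm{OPT}=\Big\lceil \tfrac12\Big(\sum_{i\in N}(a_i+b_i)+\theta_a+\theta_b\Big)\Big\rceil .$$
Here $\theta_a=1$ if $\alpha=2$ and $\sum_{i\in P}a_i$ is odd, and $\theta_a=0$ otherwise. The number $\theta_b$ is defined symmetrically.

Several tools come from earlier work. Nested cycles are due to [3,4]. Joining antipodal nodes of odd requirement, and raising two requirements in exchange for deleting an edge, are devices from the algorithm of [9] as presented in [8]. Their use for two commodities on one cycle, the removal of nodes with $a_i+b_i=1$, and lower bounds by edge contraction all appear in [8]. The new ingredients are the parity obstruction in (iii), a way of joining two cycles without wasting capacity, and the exactness of (ii) in general. The only result we use without proof is Hu's two-commodity theorem [7].

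Section 2 develops the single-commodity building block, and Section 3 proves the lower bound in (iii). Section 4 gives a construction that attains this bound. Section 5 proves the reductions and presents the general algorithm.

## 2. A Single-Commodity Building Block

We regard an edge of capacity $c$ as $c$ parallel edges, and write $|G|$ for the number of edges of $G$. The sum of two networks is their superposition. Constructions may create loops. A loop counts as one edge, lies in no cut, and can be discarded at the end. Algorithms store edge multiplicities, and running times count comparisons, additions, subtractions and halvings with rounding.

For $X\subseteq N$, let $d_G(X)$, or simply $d(X)$, be the number of edges with exactly one end in $X$. We say that $X$ *splits* $V$ if both $V\cap X$ and $V-X$ are non-empty. We put $\sigma_V(X)=1$ in that case and $\sigma_V(X)=0$ otherwise.

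Let $C(V)$ be the cycle through $V$ in a given cyclic order. It is a loop if $|V|=1$ and a pair of parallel edges if $|V|=2$. It has $|V|$ edges and satisfies $d_{C(V)}\ge2\sigma_V$, with equality if $|V|\le3$.

For a non-negative integer vector $a$ on $N$, write $a(V)=\sum_{i\in V}a_i$ and
$$g_a(X)=\min\Big\{\max_{i\in X}a_i,\ \max_{i\in N-X}a_i\Big\},$$
where an empty maximum is 0. Let $P=\{i:a_i\ge2\}$. If $X$ does not split $P$, then $g_a(X)\le1$.

The first two lemmas restate the constructions of [8,9] in the form that we need.

**Lemma 1.** *Let $V$ be cyclically ordered, and let $T,U\subseteq V$ with $|T|+|U|$ even. One can add $\frac12(|T|+|U|)$ edges to $C(V)$ so that $d\ge2\sigma_V+\sigma_T+\sigma_U$.*

**Proof.** Put one token on each node of $T$ and one on each node of $U$, so that nodes of $T\cap U$ get two. Number the tokens $1,\dots,2q$ along the cycle. For $i=1,\dots,q$, join the node holding token $i$ to the node holding token $i+q$.

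Suppose $X$ splits $V$, since otherwise there is nothing to prove. If the cut contains at least four edges of $C(V)$, we are done. Otherwise it contains exactly two, and both sides are arcs of the cycle. One of the arcs holds $t\le q$ tokens. These are consecutive, so no two of them are paired, and the cut contains $t$ added edges. Each of $T,U$ that is split has a token in this arc. Hence $t\ge\sigma_T(X)+\sigma_U(X)$. ∎

**Lemma 2.** *Suppose $|P|\ge2$. There are a set $T\subseteq P$ and a network $H$ on $P$ such that $2|H|+2|P|+|T|=a(P)$ and*
$$g_a(X)\le 2+\sigma_T(X)+d_H(X)\quad\text{whenever $X$ splits $P$.}$$

**Proof.** Number the nodes of $P$ so that $a_1\ge a_2\ge\cdots$.

First suppose that $a_1$ is odd or that all values on $P$ are even. Let $T$ be the set of nodes of $P$ with odd value. Let $H$ be the sum, over $t\ge2$, of the cycles $C(\{i:a_i\ge2t\})$, each taken in numerical order. Then $|H|=\sum_{i\in P}(\lfloor a_i/2\rfloor-1)$, which gives the identity.

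Let $X$ split $P$. By taking complements, assume $1\notin X$. Then $\gamma=g_a(X)$ is the largest value in $X$. Each cycle with $2\le t\le\lfloor\gamma/2\rfloor$ is split, so $d_H(X)\ge2\lfloor\gamma/2\rfloor-2$. If $\gamma$ is odd, then $a_1$ is odd and $X$ splits $T$. This proves the inequality.

Now suppose that $a_1$ is even and some value on $P$ is odd. Then $a_2\ge3$. Add 1 to both $a_1$ and $a_2$, and apply the first construction to the new vector $a'$. The cycle for $t=2$ contains the edge $(1,2)$. Delete one copy of this edge, which restores the identity for $a$. Only cuts separating 1 from 2 lose an edge, and for these $g_{a'}(X)=g_a(X)+1$. For all other cuts, $g_{a'}(X)\ge g_a(X)$. ∎

**Theorem 3.** *Suppose $|P|\ge2$. Fix any cyclic order of $P$ and any $U\subseteq P$ with $|U|\equiv a(P)\pmod 2$. There is a network $F_a(U)$ on $P$ that contains $C(P)$, has $\frac12(a(P)+|U|)$ edges, and satisfies*
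$$d(X)\ge\sigma_P(X)\,g_a(X)+\sigma_U(X)\qquad\text{for all }X\subseteq N. \tag{1}$$
*It has $O(n)$ distinct edges and can be found in $O(n^2)$ time.*

**Proof.** Take $T$ and $H$ from Lemma 2, and note that $|T|\equiv a(P)\pmod 2$. Add to $H$ the network of Lemma 1 for $P$, $T$ and $U$. The edge count and (1) follow from the two lemmas.

The cycles forming $H$ run through initial segments of one ordering. Thus at most $|P|$ of them are distinct, and their multiplicities are differences of the numbers $\lfloor a_i/2\rfloor$. They use only edges of the forms $(i,i+1)$ and $(1,i)$. This gives the last assertion. ∎

## 3. A Lower Bound for 2-INSP

For an instance $I=(N,R,S)$, define
$$r(X)=\max\{r_{ij}:i\in X,\ j\notin X\},\qquad s(X)=\max\{s_{ij}:i\in X,\ j\notin X\},\qquad f=r+s.$$
Hu's theorem [7] states that two demands can be routed simultaneously in an undirected network if and only if the capacity of each cut is at least the sum of the demands it separates. Consequently,
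$$G\text{ is feasible}\iff d_G(X)\ge f(X)\ \text{ for all }X\subseteq N. \tag{2}$$

We call $a_i=r(\{i\})$ and $b_i=s(\{i\})$ the *potentials* of node $i$, and put $m_i=a_i+b_i$. Clearly $r\le g_a$ and $s\le g_b$.

The following notation applies to any pair $(a,b)$ of non-negative integer vectors. The sets $P=\{i:a_i\ge2\}$ and $Q=\{i:b_i\ge2\}$ are partitioned as $P=A\cup P_1\cup K$ and $Q=B\cup Q_1\cup K$, where
$$A=\{i\in P:b_i=0\},\qquad P_1=\{i\in P:b_i=1\},\qquad K=P\cap Q,$$
$$B=\{i\in Q:a_i=0\},\qquad Q_1=\{i\in Q:a_i=1\}.$$
Let $Z=\{i:a_i=b_i=1\}$. A node is *mixed* if both its potentials are positive. The mixed nodes of $P$ are its *gates*, and likewise for $Q$. The numbers of gates are
$$\alpha=|P_1|+|K|,\qquad \beta=|Q_1|+|K|.$$
Let $\pi_a,\pi_b\in\{0,1\}$ be the parities of $a(P)$ and $b(Q)$. Put $\theta_a=\pi_a$ if $\alpha=2$, and $\theta_a=0$ otherwise. Define $\theta_b$ in the same way from $\pi_b$ and $\beta$.

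In an instance, every $i\in P$ has a *partner*, that is, a node $j\ne i$ with $r_{ij}=a_i$. The partner also lies in $P$. In particular, $|P|\ne1$.

For non-empty $W\subseteq N$, the instance $I/W$ is obtained by merging $W$ into one node. For each commodity, the requirement between this node and $j\notin W$ is the largest requirement between $W$ and $j$. The functions $r$ and $s$ of $I/W$ are those of $I$, restricted to sets that do not split $W$. Hence the merged node has potentials $r(W)$ and $s(W)$, and all other potentials are unchanged. If $G$ is feasible for $I$, then merging $W$ in $G$ and deleting the edges inside $W$ gives a feasible network for $I/W$. We write $I/uv$ for $I/\{u,v\}$.

**Lemma 4.** *Suppose all $m_i\ge2$, and let $u\in A$ and $w\notin P$. Then $r(\{u,w\})=a_u$ and $s(\{u,w\})=b_w\ge1$. Passing to $I/uw$ keeps all $m_i\ge2$, preserves $a(P)$ and $b(Q)$, raises $\alpha$ by 1, and lowers $m(N)$ by $a_w$. If $a_w=0$, it raises $\beta$ by 1. If $a_w=1$, it preserves $\beta$.*

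**Proof.** The node $w$ is not a partner of $u$, and $a_w\le1<a_u$. So $r(\{u,w\})=a_u$. Row $u$ of $S$ is zero, so $s(\{u,w\})=b_w$, and $b_w\ge2-a_w\geq 1$. Thus the merge replaces nodes with potentials $(a_u,0)$ and $(a_w,b_w)$ by one node with potentials $(a_u,b_w)$. The remaining claims follow, since $a_w=0$ forces $w\in B$. ∎

**Lemma 5.** *For any pair $(a,b)$ with all $m_i\ge2$,*
$$m(N)=a(P)+b(Q)+|P_1|+|Q_1|+2|Z|\equiv a(P)+b(Q)+\alpha+\beta\pmod2 .$$

**Proof.** The nodes with $a_i=1$ form $Q_1\cup Z$, and the nodes with $b_i=1$ form $P_1\cup Z$. Also, $\alpha+\beta=|P_1|+|Q_1|+2|K|$. ∎

**Theorem 6.** *If all $m_i\ge2$, then $2\,\mathrm{OPT}\ge m(N)+\theta_a+\theta_b$.*

**Proof.** Let $G$ be optimal. It has no loops, and by (2) every node $i$ has degree at least $m_i$. So $2|G|\ge m(N)$. We claim that if equality holds and $\alpha=2$, then $a(P)$ is even.

Under equality, every node $i$ has degree exactly $m_i$. Suppose $c$ edges join $u\in A$ to $w\notin P$. By Lemma 4,
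$$a_u+a_w+b_w-2c=d(\{u,w\})\ge a_u+b_w .$$
Hence $2c\le a_w\le1$, and $c=0$. Therefore every edge leaving $A$ ends at one of the two gates $x,x'$ of $P$. Put $X=A\cup\{x\}$ and $X'=A\cup\{x'\}$. Counting edges gives
$$d(X)+d(X')=m_x+m_{x'}. \tag{3}$$

A partner of $x'$ lies in $X$, so $r(X)\ge a_{x'}$. The rows of $S$ indexed by $A$ are zero, so $s(X)=b_x$. Thus $d(X)\ge a_{x'}+b_x$, and similarly $d(X')\ge a_x+b_{x'}$. By (3), both are equalities.

Now $d(X)$ has the parity of the sum of the degrees in $X$. Hence
$$a_{x'}+b_x\equiv a(A)+a_x+b_x\pmod 2,$$
which says that $a(P)$ is even. This proves the claim.

It follows that $2|G|>m(N)$ if $\theta_a=1$, and symmetrically if $\theta_b=1$. If both equal 1, then $m(N)$ is even by Lemma 5, and so $2|G|\ge m(N)+2$. ∎

## 4. An Algorithm for Irreducible Instances

Call a pair $(a,b)$ *irreducible* if the following three conditions hold:

- $m_i\ge2$ for all $i$;
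- $P=\emptyset$ or $\alpha\ge2$;
- $Q=\emptyset$ or $\beta\ge2$.

An instance is irreducible if its pair of potential vectors is.

The algorithm below takes an irreducible pair as input. In the main case it builds one network on $P$ and one on $Q$ by Theorem 3. The set $U$ in that theorem serves the unit requirements of the other commodity. We enlarge $U$ by two or three nodes at which the two networks are linked, and pay for this by deleting cycle edges between those nodes. The nodes of $Z$ are inserted last.

**Algorithm 1**

**Step 0:** If $\theta_a=1$, add 1 to $a_i$ for one $i\in P$. If $\theta_b=1$, add 1 to $b_i$ for one $i\in Q$. If $m(N)$ is now odd, then $\alpha\ge3$ or $\beta\ge3$ by Lemma 5. If $\alpha\ge3$, add 1 to $a_i$ for one $i\in P$; otherwise add 1 to $b_i$ for one $i\in Q$.

**Step 1:** If $P=Q=\emptyset$, output $C(N)$ and stop. If exactly one of them is empty, say $Q$, let $G_0=F_a(P_1)$, with two nodes of $P_1$ consecutive on the cycle, and go to Step 5.

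**Step 2:** Let $\rho\in\{0,1\}$ be the common parity of $a(P)+|P_1|$ and $b(Q)+|Q_1|$. If $|K|\ge2+\rho$, go to Step 3. Otherwise go to Step 4.

**Step 3:** Choose $D\subseteq K$ with $|D|=2+\rho$. Put $D_a=D_b=D$, $U_a=P_1\cup D$, $U_b=Q_1\cup D$ and $J=\emptyset$. Choose the cyclic orders as follows.

- If $D=\{h_1,h_2,h_3\}$, make $h_1,h_2,h_3$ consecutive on $P$, and make $h_3,h_1,h_2$ consecutive on $Q$.
- If $D=\{h_1,h_2\}$, make $h_1,h_2$ consecutive on both $P$ and $Q$. If $P_1\ne\emptyset$, place a node of $P_1$ next to $h_1$. If $P_1=\emptyset$, use $F_a(\emptyset)$ plus one edge $(h_1,h_2)$ in place of $F_a(U_a)$.

Set $G_0=F_a(U_a)+F_b(U_b)-C(D)$ and go to Step 5.

**Step 4:** Choose $\ell\in\{2,3\}$ with $\ell\equiv|K|+\rho\pmod2$, and put $j=\ell-|K|$. Choose distinct nodes $x_1,\dots,x_j\in P_1$ and distinct nodes $y_1,\dots,y_j\in Q_1$. Let $J$ consist of the $j$ edges $(x_i,y_i)$. Choose two-element sets $D_a\subseteq K\cup\{x_1,\dots,x_j\}$ and $D_b\subseteq K\cup\{y_1,\dots,y_j\}$. Put
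$$U_a=(P_1-\{x_1,\dots,x_j\})\cup D_a,\qquad U_b=(Q_1-\{y_1,\dots,y_j\})\cup D_b .$$
Make the nodes of $D_a$ consecutive on $P$, and those of $D_b$ consecutive on $Q$. Let $e_a$ and $e_b$ be the cycle edges joining these pairs. Set
$$G_0=(F_a(U_a)-e_a)+(F_b(U_b)-e_b)+J.$$

**Step 5:** Choose an edge of $G_0$ joining two mixed nodes, and replace it by a path whose interior nodes are the nodes of $Z$. Output the resulting network.

**Theorem 7.** *For every irreducible pair $(a,b)$, Algorithm 1 produces a network with $\lceil\frac12(m(N)+\theta_a+\theta_b)\rceil$ edges that satisfies $d\ge g_a+g_b$. The network has $O(n)$ distinct edges, and the running time is $O(n^2)$.*

**Proof.** Step 0 changes none of the sets defined in Section 3 and does not decrease $g_a$ or $g_b$. Afterwards, $m(N)$ is even and equals twice the claimed number of edges. Moreover,
$$\alpha=2\ \Rightarrow\ a(P)\text{ is even},\qquad \beta=2\ \Rightarrow\ b(Q)\text{ is even}. \tag{4}$$
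From now on, $a$ and $b$ denote the modified vectors.

If $P=Q=\emptyset$, then $N=Z$ and $C(N)$ has the required properties. Otherwise put $N_0=P\cup Q=N-Z$. By Lemma 5,
$$m(N_0)=a(P)+|P_1|+b(Q)+|Q_1|$$
is even. We show that $G_0$ is well defined and has the following properties:

(a) it has $\frac12m(N_0)$ edges;

(b) it contains an edge joining two mixed nodes;

(c) it satisfies $d\ge g_a+g_b$ on the node set $N_0$.

*Step 1.* If $Q=\emptyset$, then $N_0=P$, $|P_1|=\alpha\ge2$ and $|P_1|\equiv a(P)\pmod 2$. On $N_0$ we have $g_b=\sigma_{P_1}$. All three properties follow from Theorem 3 and the chosen cyclic order.

*Properties (a) and (b) in Step 3.* We have $|U_a|\equiv|P_1|+\rho\equiv a(P)\pmod 2$, and likewise for $U_b$, so Theorem 3 applies. The substitute used when $\rho=0$ and $P_1=\emptyset$ has the same number of edges as $F_a(D)$. It also satisfies (1) with $U=D$.

The chosen orders ensure that $F_a(U_a)+F_b(U_b)$ contains $C(D)$. After $C(D)$ is deleted, there remains either a copy of $(h_1,h_2)$ or an edge from $h_1$ to $P_1$. This gives (b). For (a),
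$$2|G_0|=(a(P)+|P_1|+|D|)+(b(Q)+|Q_1|+|D|)-2|D|=m(N_0).$$

*Properties (a) and (b) in Step 4.* We have
$$\ell\equiv a(P)+\alpha\equiv b(Q)+\beta\pmod 2 .$$
If $\alpha=2$ or $\beta=2$, then (4) gives $\ell=2$. Thus $\ell\le\min\{\alpha,\beta\}$ in all cases, which means that $j\le\min\{|P_1|,|Q_1|\}$. In this step either $|K|\le1$, or $|K|=2$ and $\rho=1$. In both cases $j\ge1$. So the required nodes exist, and any edge of $J$ gives (b).

Since $j\equiv\rho$, we have $|U_a|=|P_1|-j+2\equiv a(P)\pmod 2$, and likewise for $U_b$. So Theorem 3 applies, and
$$2|G_0|=(a(P)+|P_1|-j)+(b(Q)+|Q_1|-j)+2j=m(N_0).$$

*Property (c) in Steps 3 and 4.* In both steps, the deleted edges have cut function exactly $\sigma_{D_a}+\sigma_{D_b}$. Hence (1) gives
$$d_{G_0}\ \ge\ \sigma_Pg_a+\sigma_Qg_b+(\sigma_{U_a}-\sigma_{D_a})+(\sigma_{U_b}-\sigma_{D_b})+d_J. \tag{5}$$
Both bracketed terms are non-negative, because $D_a\subseteq U_a$ and $D_b\subseteq U_b$. Let $X$ be a non-empty proper subset of $N_0$. There are three cases.

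(i) *$X$ splits both $P$ and $Q$.* Then (5) gives $d(X)\ge g_a(X)+g_b(X)$ directly.

(ii) *$X$ splits exactly one of them, say $P$.* By taking complements, assume $X\cap Q=\emptyset$. Then $g_b(X)\le1$, and $g_b(X)=0$ unless $X$ meets $P_1$. So it suffices to show that the last three terms of (5) sum to at least 1 when $X$ meets $P_1$. If $X$ contains an end $x_i$ of an edge of $J$, then $d_J(X)\ge1$, since $y_i\in Q$. Otherwise $X$ is disjoint from $D_a$ and contains a node of $U_a$. In that case $\sigma_{U_a}(X)-\sigma_{D_a}(X)=1$.

(iii) *$X$ splits neither.* Then $K=\emptyset$, and $X$ is $P$ or $Q$. So Step 4 was used, with $j=\ell\ge2$. Hence $d_J(X)\ge2\ge g_a(X)+g_b(X)$.

*Step 5.* Insert the nodes of $Z$ one at a time, each time subdividing an edge $(u,v)$ whose ends are mixed. Consider a cut after inserting $z$, and compare it with the same cut before the insertion. If $z$ is on the same side as $u$ or $v$, then none of $d$, $g_a$, $g_b$ changes. Otherwise $d$ increases by 2, while each of $g_a$, $g_b$ increases by at most 1. So the inequality $d\ge g_a+g_b$ is preserved.

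Each insertion adds one edge, giving $\frac12m(N)$ edges in total. The bounds on time and on distinct edges follow from Theorem 3. ∎

Combining Theorems 6 and 7 with (2), we obtain the following.

**Corollary 8.** *For every irreducible instance, Algorithm 1 produces an optimal network, and*
$$\mathrm{OPT}=\big\lceil\tfrac12(m(N)+\theta_a+\theta_b)\big\rceil .$$

## 5. The General Case

We now reduce an arbitrary instance to an irreducible instance or to a single node. A single node has optimal value 0.

**Lemma 9.** *Let $u\ne v$, and give the merged node of $I/uv$ the name $v$.*

*(i) Adding $m_u$ edges $(u,v)$ to a feasible network for $I/uv$ gives a feasible network for $I$. Hence $\mathrm{OPT}(I)\le m_u+\mathrm{OPT}(I/uv)$.*

*(ii) If $m_u\le1$ and $r_{uv}+s_{uv}=m_u$, then $\mathrm{OPT}(I)=m_u+\mathrm{OPT}(I/uv)$.*

**Proof.** (i) It suffices to check sets $X$ with $v\notin X$. If $u\notin X$, then $X$ is also a cut of $I/uv$, with the same requirement. If $u\in X$, then $d(X)\ge f(X-\{u\})+m_u\ge f(X)$.

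(ii) Let $G$ be optimal for $I$. If $m_u=0$, merging $u$ and $v$ in $G$ gives the reverse inequality. Otherwise we may assume $r_{uv}=1$ and $b_u=0$.

The network $G$ has an edge $(u,w)$. Merge $u$ into $w$, obtaining a network $G'$ on $N-\{u\}$ with $|G'|\le|G|-1$. Let $X\subseteq N-\{u,v\}$. Then $d_{G'}(X)$ equals $d_G(X)$ or $d_G(X\cup\{u\})$.

We have $s(X\cup\{u\})=s(X)$. We also have $r(X\cup\{u\})\ge r(X)$. Indeed, a pair separated by $X$ but not by $X\cup\{u\}$ contains $u$, so its requirement is at most $1=r_{uv}\le r(X\cup\{u\})$. Hence $d_{G'}(X)\ge f(X)$, and $G'$ is feasible for $I/uv$. ∎

Put $p=\lceil a(P)/2\rceil$ and $q=\lceil b(Q)/2\rceil$. The next two results also hold with the commodities interchanged.

**Lemma 10.** *Suppose $P\ne\emptyset$ and $\alpha\le1$. Let $x$ be the gate of $P$, or any node of $P$ if there is no gate, and give the merged node of $I/P$ the name $x$. Let $U\subseteq P$ have $\pi_a$ elements. Adding $F_a(U)$ to a feasible network for $I/P$ gives a feasible network for $I$. Hence $\mathrm{OPT}(I)\le p+\mathrm{OPT}(I/P)$.*

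**Proof.** The network $F_a(U)$ has $p$ edges. Let $x\notin X$. If $X\cap P=\emptyset$, then $X$ is also a cut of $I/P$, with the same requirement.

Otherwise $X$ splits $P$, so $F_a(U)$ contributes at least $g_a(X)\ge r(X)$ to the cut. The network for $I/P$ contributes at least $s(X-P)$. This equals $s(X)$, because $X\cap P\subseteq A$. ∎

**Theorem 11.** *If $P\ne\emptyset$ and $\alpha\le1$, then $\mathrm{OPT}(I)=p+\mathrm{OPT}(I/P)$.*

**Proof.** We prove the theorem and its counterpart for $Q$ together, by induction on $n$. Both are vacuous for $n=1$. By Lemma 10 and symmetry, it suffices to show that $\mathrm{OPT}(I)\ge p+\mathrm{OPT}(I/P)$.

**Case 1:** *Some node $u$ has $m_u\le1$.*

Choose $v\neq u$ with $r_{uv}+s_{uv}=m_u$, and let $I'=I/uv$. The merged node has potentials at most $a_v$ and $b_v$. If $v\in P$, its first potential is still $a_v$, since $u$ is not a partner of $v$. So $I'$ has the same set $P$, the same $p$, and $\alpha\le1$. By Lemma 9(ii) and induction,
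$$\mathrm{OPT}(I)=m_u+p+\mathrm{OPT}(I'/P).$$
The instance $I'/P$ is obtained from $I/P$ by merging $u$ with another node. Lemma 9(i) therefore gives $m_u+\mathrm{OPT}(I'/P)\ge\mathrm{OPT}(I/P)$, as required.

From now on all $m_i\ge2$, and $G$ is a fixed optimal network. Call an edge *$a$-stray* if it joins $A$ to $N-P$, and *$b$-stray* if it joins $B$ to $N-Q$.

**Case 2:** *$G$ has no $a$-stray edge.*

Each $u\in A$ meets at least $a_u$ edges, all of them inside $P$. If $P$ has a gate $x$, then all edges leaving $A$ end at $x$. There are at least $r(A)\ge a_x$ of these, because a partner of $x$ lies in $A$. Thus at least $p$ edges lie inside $P$. Merging $P$ gives $\mathrm{OPT}(I/P)\le|G|-p$.

**Case 3:** *$\alpha=0$ and $G$ has an $a$-stray edge $(u,w)$, where $u\in A$.*

By Lemma 4, the instance $I/uw$ has $\alpha=1$ and the same $p$. By induction,
$$|G|\ge1+\mathrm{OPT}(I/uw)=1+p+\mathrm{OPT}(I/(P\cup\{w\})).$$
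The merged node of $I/P$ has potentials $r(P)\le1$ and $s(P)=0$. So Lemma 9(i) gives $1+\mathrm{OPT}(I/(P\cup\{w\}))\ge\mathrm{OPT}(I/P)$.

In the remaining cases, $\alpha=1$ and $G$ has an $a$-stray edge.

**Case 4:** *$Q\ne\emptyset$, and either $\beta=0$, or $\beta=1$ and $G$ has no $b$-stray edge.*

Cases 2 and 3, with the commodities interchanged, give $\mathrm{OPT}(I)=q+\mathrm{OPT}(I/Q)$. At most one node of $Q$ has a non-zero row in $R$. So merging $Q$ changes $R$ only by deleting zero rows and columns, and it does not increase $\alpha$. By induction,
$$\mathrm{OPT}(I)=q+p+\mathrm{OPT}((I/Q)/P).$$
Symmetrically, merging $P$ preserves $Q$ and $q$ and does not increase $\beta$. Since $(I/Q)/P=(I/P)/Q$, Lemma 10 applied to $I/P$ gives $q+\mathrm{OPT}((I/Q)/P)\ge\mathrm{OPT}(I/P)$.

**Case 5:** *One of the following holds:*

(α) *$Q=\emptyset$ or $\beta\ge2$;*

(β) *$\beta=1$ and $G$ has a $b$-stray edge.*

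Put $\delta=\theta_b$ in (α), and $\delta=1+\pi_b$ in (β). Let $L=m(N)+1+\pi_a+\delta$. We shall prove
$$2|G|\ge L\qquad\text{and}\qquad p+\mathrm{OPT}(I/P)\le\lceil L/2\rceil, \tag{6}$$
which together complete the proof.

*The first inequality of (6).* Call $2|G|-m(N)$ the *excess* of $G$. By Lemma 4, contracting an $a$-stray edge $(u,w)$ with $u\in A$ lowers the excess by at least $2-a_w$ and makes $\alpha=2$. The new instance therefore has $\theta_a=\pi_a$.

Suppose first that some edge joins $A$ to $B$. Contract it, and let $\theta_b'$ be the new value of $\theta_b$. Theorem 6 shows that the excess of $G$ is at least $2+\pi_a+\theta_b'$. This suffices in (α), where $\delta\le1$. In (β), the contraction makes $\beta=2$, so $\theta_b'=\pi_b$, and it again suffices.

Suppose next that no edge joins $A$ to $B$. Contract an $a$-stray edge $(u,w)$ with $u\in A$. Here $a_w=1$, so the excess falls by at least 1, while $\beta$ and $b(Q)$ are unchanged. In (α), Theorem 6 now shows that the excess of $G$ is at least $1+\pi_a+\theta_b$.

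In (β), take a $b$-stray edge $(v,w')$ of $G$ with $v\in B$. Then $w'\notin A\cup Q$, so $b_{w'}=1$ and $w'\ne u$. Also $v\notin\{u,w\}$, since $a_v=0$. After the first contraction, this edge therefore still joins $v\in B$ to a node of second potential 1. This is true even if $w'=w$. Contract this edge as well. By Lemma 4 with the commodities interchanged, the excess falls by at least 1 more, and now $\alpha=\beta=2$. By Theorem 6, the excess of $G$ is at least $2+\pi_a+\pi_b$, as required.

*The second inequality of (6).* Let $x$ be the gate of $P$. In $I/P$, the node $x$ has first potential at most 1 and second potential $b_x\ge1$.

In (α), replace this first potential by 1. The resulting pair of vectors dominates the potentials of $I/P$ and is irreducible. Its sum is $m(N)-a(P)+1$. It has no first potential above 1, and $\theta_b$ is unchanged. By Theorem 7,
$$p+\mathrm{OPT}(I/P)\le\tfrac12(a(P)+\pi_a)+\big\lceil\tfrac12(m(N)-a(P)+1+\theta_b)\big\rceil=\lceil L/2\rceil .$$

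In (β), let $y$ be the gate of $Q$, and put $n'=|Z|+|\{x,y\}|$. The instance $(I/P)/Q$ has $n'$ nodes, and all its potentials are at most 1. So a cycle with $n'$ edges is feasible for it. The sum $|P_1|+|Q_1|$ is 0 if $x=y$ and 2 otherwise. Hence Lemma 5 gives $m(N)=a(P)+b(Q)+2n'-2$. Applying Lemma 10 to $I/P$, as in Case 4, we get
$$p+\mathrm{OPT}(I/P)\le p+q+n'=\tfrac12(m(N)+2+\pi_a+\pi_b)=L/2 .$$
This proves (6) and the theorem. ∎

The general algorithm applies the two reductions for as long as possible and then calls Algorithm 1. All potentials and sets below refer to the current instance.

**Algorithm 2**

**Step 0:** Compute the potentials. Let $G^*$ be the network on $N$ with no edges.

**Step 1:** If only one node remains, go to Step 5. If some node $u$ has $m_u\le1$, choose $v\ne u$ with $r_{uv}+s_{uv}=m_u$. Add $m_u$ edges $(u,v)$ to $G^*$, merge $u$ into $v$, and repeat Step 1.

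**Step 2:** If $P\ne\emptyset$ and $\alpha\le1$, add the network $F_a(U)$ of Lemma 10 to $G^*$. Merge $P$ into the node $x$ specified there, and go to Step 1.

**Step 3:** If $Q\ne\emptyset$ and $\beta\le1$, do the same with the commodities interchanged, and go to Step 1.

**Step 4:** The current instance is irreducible. Add the output of Algorithm 1 to $G^*$.

**Step 5:** Delete any loops and output $G^*$.

**Theorem 12.** *For every instance of 2-INSP, Algorithm 2 produces an optimal network in $O(n^2)$ time. The network has $O(n)$ edges of positive capacity.*

**Proof.** By Lemmas 9(i) and 10, the edges added in a reduction extend any feasible network for the reduced instance to a feasible network for the preceding one. By Lemma 9(ii) and Theorem 11, their number is exactly the decrease in OPT. The final instance is either a single node or is solved optimally by Corollary 8. Hence $G^*$ is feasible and optimal.

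Step 1 performs at most $n-1$ merges. Each takes $O(n)$ time, since only one row and column of each matrix, and the potentials of one node, must be updated. Once $P$ has been merged, all entries of $R$ are at most 1, and they remain so. Thus the reduction in Step 2 is performed at most once, and the same holds for Step 3. By Theorems 3 and 7, each of these reductions, and also Step 4, takes $O(n^2)$ time and adds $O(n)$ distinct edges. ∎

**Remark 1.** Take three nodes with potentials $(3,0)$ and three with potentials $(0,3)$, together with the further nodes listed below. Set $r_{ij}=\min\{a_i,a_j\}$ and $s_{ij}=\min\{b_i,b_j\}$ for $i\neq j$.

| Further nodes | Degree bound $\lceil m(N)/2\rceil$ | OPT |
|---|---|---|
| two with potentials $(1,1)$ | 11 | 14 |
| two with potentials $(2,2)$ | 13 | 14 |
| three with potentials $(2,2)$ | 15 | 15 |

In the first row, Algorithm 2 merges $P$ and $Q$ at cost 5 each, removes the two merged nodes at cost 1 each, and uses two more edges. Thus no comparison with the degree bound alone can certify an additive error below 3. The second row shows the parity obstruction of Theorem 6. In the third row the obstruction disappears, although superposing two optimal single-commodity networks would cost 16.

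**Remark 2.** Potentials must be recomputed after each merge. For $t\ge3$, take nodes $x_1,\dots,x_t,y_1,\dots,y_t$. Let the only positive requirements be $r_{x_iy_i}=1$ and $s_{x_ix_j}=2$ for $i\ne j$. Then $\mathrm{OPT}=2t$, attained by a cycle with $t$ pendant edges.

Lemma 7 and Section 5 of [8] retain the original potentials of the $x_i$ after the $y_i$ are removed, which gives the value $t+\lceil3t/2\rceil$. That lower bound, and the general-case guarantee derived from it, therefore need a correction as printed. Our proofs do not rely on either.
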